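\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Property}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prb}{\mathbf{P}}
\newcommand{\spr}{\operatorname{sp}}
\newcommand{\ov}{\overline}

\title{Prior-Free Signaling for Decentralized Routing\\ Among Parallel Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study routing among $N$ discrete-time queues. Each is run by a controller that sees only its own queue and the past routing decisions of all controllers. In each slot a queue has at most one exogenous arrival and can send one customer to each other queue. Holding costs are convex and nondecreasing. Ouyang and Teneketzis found an optimal signaling policy for two symmetric queues with Bernoulli arrivals, geometric service times and finitely supported initial distributions. We construct a single policy that uses no knowledge of any distribution.

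With two identical servers, the policy attains the optimal centralized average cost for arbitrary exogenous arrival processes, initial distributions and i.i.d.\ non-preemptive service times, provided the cost satisfies a doubling condition, as polynomials do. That condition is not needed when arrivals are i.i.d.\ in time, service is geometric and the initial queues are bounded. Under either hypothesis, with any number of geometric servers of any rates and a subcritical load, the policy costs no more than any centralized policy that is charged for seven extra customers at every queue.

Some loss is unavoidable. Consider a stable, nondegenerate, initially empty system with Bernoulli arrivals, geometric service, a strictly increasing cost and a finite centralized optimum. Its decentralized and centralized optimal average costs coincide if and only if there are exactly two servers and their rates are equal. For symmetric stations with fixed rates and linear cost, the difference has exact order $N$.
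\end{abstract}

\section{Introduction}\label{sec:intro}

Optimal routing to parallel queues is well understood in symmetric Markovian models with a fully informed controller \cite{winston,evw}. Even under full information, the natural rule can fail for general service times \cite{whitt}. Less is known when every station has its own controller. The work in \cite{pandelis} treats controllers that share their information with a one-step delay. Structural results for controllers that share only their actions appear in \cite{mahajan,nayyar}. In that case a routing decision both moves a customer and carries a message, a phenomenon called signaling.

The closest work to ours is that of Ouyang and Teneketzis \cite{OT}. They consider two stations with independent Bernoulli arrivals of a common rate $\lambda$ and geometric service of a common rate $\mu$. Their policy $\hat g$ sends a customer when the local queue reaches the midpoint between commonly known upper and lower bounds on the queue lengths. Their Theorem~1 shows that $\hat g$ is optimal over a finite horizon if the initial queue lengths are equal and known. Their Theorem~2 shows that $\hat g$ minimizes the average cost under three assumptions: $\mu>\lambda$, the initial distributions have finite support and are common knowledge, and the system without routing has finite average cost. In both cases $\hat g$ matches the centralized optimum. We know of no later extension of these theorems.

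Three questions remain. Is a prior on the queue lengths needed at all? Does exact optimality depend on symmetric, memoryless inputs? What can signaling achieve with unequal servers, or with more than two stations? We answer them in Sections \ref{sec:policy}--\ref{sec:infinite}.

\subsection*{Contribution of the paper}
We give an explicit policy $g^*$ for the $N$-station model of Section~\ref{sec:model}. It depends on neither the distributions nor the cost. For two stations, a controller sends a customer when its queue is at least $TH_t$, where $TH_0=2$ and
\[
TH_{t+1}=\max\{2,\;TH_t+(\text{number of customers routed in slot }t)-1\}.
\]
\begin{enumerate}
\item For two identical servers, $g^*$ attains the centralized optimal average cost (Theorem~\ref{thm:inf}(i)). If the cost satisfies a doubling condition, this holds for every exogenous arrival process with at most one arrival per station and slot, every initial distribution and every i.i.d.\ non-preemptive service time distribution. It holds for every convex nondecreasing cost if arrivals are i.i.d.\ in time, service is geometric and the initial state is bounded. The second case contains the setting of \cite[Theorem 2]{OT}.
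\item Under either of these hypotheses, for $N$ geometric servers with arbitrary rates and a subcritical load, $g^*$ is within seven customers per queue of the centralized optimum (Theorem~\ref{thm:inf}(ii)). The constant does not depend on $N$ or the load.
\item For stable, nondegenerate Bernoulli systems that start empty, with strictly increasing cost and finite centralized optimum, two identical servers is the only case in which decentralization costs nothing. For symmetric stations with fixed rates and linear cost, the loss is $\Theta(N)$ (Theorem~\ref{thm:converse}).
\end{enumerate}
Theorem~\ref{thm:finite} gives the finite horizon counterparts of the first two results.

Several ideas come from earlier work. From \cite{OT} we take the common threshold and the plan of proof: balance the queues, minimize their sum, and discard a transient. The threshold recursion has the form of delta modulation, and splitting a local stream evenly between two outputs is the function of a balancer in a counting network \cite{ahs}. Mendelson and Kuang \cite{mk} keep a public estimate of each queue by messages that are triggered when the error reaches a set level. They have a separate channel and a single dispatcher, and they prove asymptotic optimality. Assigning service times in the order in which services begin is a classical device for comparing multiserver disciplines \cite{wolff,foss}. Our main new tool is a public lower bound on the queues whose error is reduced by local service completions and never increases above one, whatever happens at the other stations.

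\subsection*{Organization}
Section~\ref{sec:model} formulates the problems, and Section~\ref{sec:qual} gives bounds that hold for all policies. Section~\ref{sec:policy} defines $g^*$. Sections \ref{sec:finite} and \ref{sec:infinite} treat the finite and the infinite horizon, and Section~\ref{sec:diss} concludes. The lemmas are proved in the appendices.

\subsection*{Notation}
Subscripts denote time and superscripts denote stations or policies. A superscript $*$ refers to $g^*$, and $X_{0:t}=(X_0,\dots,X_t)$. For $x\in\mathbb Z_+^N$ let $|x|=\sum_i x^i$ and $\spr(x)=\max_i x^i-\min_i x^i$. We call $x$ \emph{balanced} if $\spr(x)\le1$. A scalar added to a vector is added to every coordinate.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection*{System Model}
There are $N\ge2$ stations $Q_1,\dots,Q_N$ with unlimited buffers, and controller $C_i$ runs $Q_i$. Let $X^i_t$ be the number of customers at $Q_i$ when slot $t$ begins, and let $S_t=|X_t|$. Within a slot, service comes first, then arrivals, then routing:
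\begin{equation}\label{eq:dyn}
\ov X^i_t=(X^i_t-D^i_t)^++A^i_t,\qquad
X^i_{t+1}=\ov X^i_t-\sum_{j\ne i}U^{ij}_t+\sum_{j\ne i}U^{ji}_t .
\end{equation}
Here $A^i_t,D^i_t,U^{ij}_t\in\{0,1\}$, and $U^{ij}_t=1$ means that $C_i$ sends a customer to $Q_j$. We require $\sum_jU^{ij}_t\le\ov X^i_t$. Write $A^\Sigma_t=\sum_iA^i_t$ and $D^\Sigma_t=\sum_iD^i_t$.

The initial state $X_0$ and the arrival process have an arbitrary joint distribution, which does not depend on the policy. Service is independent of both and is of one of two types.
\begin{itemize}
\item[(S1)] \emph{Geometric service.} The $D^i_t$ are independent Bernoulli variables with parameters $\mu_i$, where $1\ge\mu_1\ge\dots\ge\mu_N>0$.
\item[(S2)] \emph{General service}, for $N=2$. Service times are i.i.d.\ positive integers with an arbitrary distribution, and are learned only on completion. Both servers are free at time $0$. A free server with a nonempty queue begins a service at the start of the slot, and $D^i_t=1$ if a service ends at $Q_i$ in slot $t$. A customer in service cannot be routed.
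\end{itemize}
We say that the system has \emph{two identical servers} if (S2) holds, or if (S1) holds with $N=2$ and $\mu_1=\mu_2$.

When it acts in slot $t$, controller $C_i$ knows
\[
I^i_t=\{X^i_{0:t},\,A^i_{0:t},\,\ov X^i_{0:t},\,U_{0:t-1}\},
\]
where $U_s$ collects all routing decisions of slot $s$. This is the control sharing information structure of \cite{mahajan}. A policy is \emph{decentralized} if the decisions of $C_i$ are functions of $I^i_t$, and \emph{centralized} if they are functions of $(I^1_t,\dots,I^N_t)$. The two classes are denoted $\mathcal G_d\subset\mathcal G_c$. The model of \cite{OT} is the case $N=2$ of (S1) with equal service rates, independent Bernoulli arrivals of equal rates, and independent initial queue lengths that are independent of the arrivals.

\subsection{The finite horizon problem}
Let $c_t:\mathbb Z_+\to[0,\infty)$ be convex and nondecreasing, and extend it to $[0,\infty)$ by linear interpolation. Nonnegativity is only a normalization. Put $H_t(x)=\sum_ic_t(x^i)$. The objective is to minimize
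\[
J^g_T=\E\sum_{t=0}^{T-1}H_t(X^g_t)
\]
over $g\in\mathcal G_d$. We write $J^{g,+k}_T$ for the same quantity with $H_t(X^g_t+k)$ in place of $H_t(X^g_t)$.

\subsection{The infinite horizon average cost per unit time problem}
Here $c_t=c$ and $H_t=H$ for all $t$. We put $J^g=\limsup_T J^g_T/T$ and define $J^{g,+k}$ in the same way. The optimal values, which may be infinite, are
\[
J_d=\inf_{g\in\mathcal G_d}J^g,\qquad J_c=\inf_{g\in\mathcal G_c}J^g .
\]

\section{Qualitative Properties of Arbitrary Policies}\label{sec:qual}

Fix an integer $y\ge0$ that all controllers know to be a lower bound on every $X^i_0$. The choice $y=0$ is always available.

\begin{prop}\label{p:jensen}
$H_t(x)\ge Nc_t(|x|/N)$, with equality if $x$ is balanced.
\end{prop}
\begin{proof}
This is Jensen's inequality. Equality holds because $c_t$ is linear between consecutive integers.
\end{proof}

\begin{prop}\label{p:L}
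Assume (S1). Let $L_0=Ny$ and $L_{t+1}=(L_t-D^\Sigma_t)^++A^\Sigma_t$. Then $L_t\le S^g_t$ for all $t$ and all $g\in\mathcal G_c$.
\end{prop}
\begin{proof}
Use induction and $\sum_i(X^i_t-D^i_t)^+\ge(S_t-D^\Sigma_t)^+$.
\end{proof}

\begin{prop}\label{p:psi}
Assume (S1). All policies can be realized on one probability space, with the same $X_0$ and the same arrivals, so that
\[
S^g_{t+1}\ge\Psi_t(S^g_t),\qquad
\Psi_t(s):=s-\sum_{k=1}^{\min(s,N)}\tilde D^k_t+A^\Sigma_t .
\]
Here the $\tilde D^k_t$ are independent Bernoulli$(\mu_k)$ variables that do not depend on $g$, and $\Psi_t$ is nondecreasing. Equality holds when the rates of the nonempty stations are $\mu_1,\dots,\mu_{\min(S^g_t,N)}$.
\end{prop}
\begin{proof}
Take i.i.d.\ uniform variables $\omega^k_t$ on $[0,1]$, independent of $X_0$ and the arrivals, and let $\tilde D^k_t=1_{\{\omega^k_t\le\mu_k\}}$. At the start of slot $t$, list the stations as $i_1,\dots,i_N$, with the nonempty ones first and each group in increasing order. Set $D^{i_k}_t=1_{\{\omega^k_t\le\mu_{i_k}\}}$. The list is determined by the past, so (S1) holds.

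There are $b\le\min(S^g_t,N)$ nonempty stations. For $k\le b$ we have $i_k\ge k$, hence $D^{i_k}_t\le\tilde D^k_t$. This gives the inequality and the case of equality. Finally, $\Psi_t(s+1)-\Psi_t(s)\in\{0,1\}$.
\end{proof}

\section{The Decentralized Policy $g^*$ and Preliminary Results}\label{sec:policy}

The controllers maintain a public vector $Y_t$ of lower bounds on the queue lengths. They keep $Y_t$ nearly balanced by transfers that everyone can predict, and they use one further link per station to signal.

To \emph{level} a vector $z\in\mathbb Z_+^N$, repeat the following move while its spread is at least $2$: transfer one unit from a largest coordinate to a smallest one, breaking ties by index. The sum of squares decreases at each move, so the procedure ends in a balanced vector $B(z)$. Let $F(z)$ be the set of ordered pairs (giver, receiver) that are used.

\begin{lemma}\label{lm:level}
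Let $\spr(z)\le3$.
\begin{itemize}
\item[(i)] No station both gives and receives, no pair is used twice, and every giver is left with at least one unit.
\item[(ii)] If also $\spr(z)\le N-1$, there is a cyclic permutation $\sigma$ of the $N$ stations such that $(i,\sigma(i))\notin F(z)$ for all $i$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:policy}.
\end{proof}

The policy $g^*$ starts from $Y_0=B_{-1}=(y,\dots,y)$. In slot $t$ every controller computes
\[
\ov Y^i_t=(Y^i_t-1)^+\quad(i=1,\dots,N),\qquad B_t=B(\ov Y_t),\qquad F_t=F(\ov Y_t),
\]
and a permutation $\sigma_t$ as in Lemma~\ref{lm:level}(ii), chosen by a fixed rule. Controller $C_i$ then acts according to
\begin{equation}\label{eq:policy}
V^i_t=1_{\{\ov X^i_t\ge\ov Y^i_t+2\}},\qquad
U^{ij}_t=1_{\{(i,j)\in F_t\}}+V^i_t\,1_{\{j=\sigma_t(i)\}} .
\end{equation}
The signal $V^i_t$ equals $U^{i,\sigma_t(i)}_t$, so it becomes public. All controllers can therefore compute
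\begin{equation}\label{eq:Y}
Y^i_{t+1}=B^i_t+V^i_t+V^{\sigma_t^{-1}(i)}_t .
\end{equation}
In words, a controller that has two customers above its public bound sends one and keeps the other, and both are added to the bounds.

Define the private surplus $R^i_t=X^{i,*}_t-Y^i_t$, and let
\[
M_t=\max(1,R^1_t,\dots,R^N_t),\qquad M=M_0,\qquad \tau=\inf\{t:M_t=1\}.
\]

\begin{lemma}\label{lm:inv}
The policy $g^*$ is well defined and belongs to $\mathcal G_d$. A controller that routes keeps at least one of its own customers, so a customer in service never has to be moved. On every sample path,
\begin{equation}\label{eq:inv}
0\le R^i_{t+1}\le\max(1,R^i_t-D^i_t),\qquad
B^i_{t-1}\le X^{i,*}_t\le B^i_{t-1}+2+M_t .
\end{equation}
In particular $M_t$ is nonincreasing. Moreover $\tau<\infty$ a.s. If $N=2$, then $Y^1_t=Y^2_t$ for all $t$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:policy}.
\end{proof}

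For $N=2$ there is nothing to level. Writing $Y_t$ for the common bound, we have $Y_{t+1}=(Y_t-1)^++V^1_t+V^2_t$. The threshold $TH_t=(Y_t-1)^++2$ then obeys the recursion in Section~\ref{sec:intro}, with $TH_0=\max(2,y+1)$. When the support bounds of \cite{OT} are $Y_t\ge1$ and $Y_t+1$, the policy $\hat g$ takes the same action as $g^*$. Unlike $\hat g$, the policy $g^*$ never needs an upper bound.

\begin{corollary}\label{cor:two}
Let $N=2$. Under $g^*$,
\[
|X^1_t-X^2_t|\le M_t,\qquad \max_iX^i_t\le y+M+t .
\]
For $t\ge1$, exactly $\min(S_t,2)$ queues are nonempty.
\end{corollary}
\begin{proof}
The first bound follows from $X^1_t-X^2_t=R^1_t-R^2_t$. The threshold is common, so a net transfer goes only from a strictly longer queue to a shorter one. Hence the maximum grows by at most one per slot. If $X^j_{t+1}=0$, then $Y_{t+1}=0$. This forces $\ov Y_t=0$ and $V^1_t=V^2_t=0$, so both queues hold at most one customer at time $t+1$.
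\end{proof}

\section{The finite horizon problem}\label{sec:finite}

Let $\kappa_t$ be the largest value of $c_t(x+1)-2c_t(x)+c_t(x-1)$ over the integers $1\le x\le y+M+t$.

\begin{theorem}\label{thm:finite}
Let the arrival process and the horizon $T$ be arbitrary.
\begin{itemize}
\item[(i)] With two identical servers and any initial distribution,
\[
J^{g^*}_T\le\inf_{g\in\mathcal G_c}J^g_T+\E\Big[\big\lfloor M^2/4\big\rfloor\sum_{1\le t<\min(\tau,T)}\kappa_t\Big].
\]
In particular, $g^*$ is optimal in $\mathcal G_c$ and in $\mathcal G_d$ if $X^1_0,X^2_0\in\{y,y+1\}$, or if every $c_t$ is affine.
\item[(ii)] Under (S1), for any $N$ and any rates, if all $X^i_0\in\{y,y+1\}$, then
\[
J^{g^*}_T\le\inf_{g\in\mathcal G_c}J^{g,+7}_T .
\]
\end{itemize}
\end{theorem}

Taking $X^1_0=X^2_0=y$ in part (i) covers the setting of \cite[Theorem 1]{OT}. The proof rests on two comparisons of the total number of customers.

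\begin{lemma}\label{lm:twin}
With two identical servers, for every $g\in\mathcal G_c$ there is a coupling with the same $X_0$ and the same arrivals in which $S^*_t\le S^g_t$ for all $t$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:finite}.
\end{proof}

\begin{lemma}\label{lm:many}
Assume (S1), and run $g^*$ and $g\in\mathcal G_c$ with the same $X_0$, $A^i_t$ and $D^i_t$. Then
\begin{equation}\label{eq:crude}
X^{i,*}_t\le L_t/N+2M+6\qquad\text{for all }i,t .
\end{equation}
If $M=1$, then for all $t$
\begin{equation}\label{eq:seven}
S^*_t\le S^g_t+4N,\qquad H_t(X^*_t)\le Nc_t(S^g_t/N+7).
\end{equation}
For any $M$, \eqref{eq:seven} holds for all large $t$ on every path with $\tau<\infty$ and $\sum_{t<T}(D^\Sigma_t-A^\Sigma_t)\to\infty$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:finite}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
(i) Suppose that two queues of length at most $y+M+t$ differ by $d\ge2$. Moving one customer to the shorter queue saves at most $\kappa_t(d-1)$. Balancing them therefore saves at most $\kappa_t[(d-1)+(d-3)+\cdots]=\kappa_t\lfloor d^2/4\rfloor$. By Corollary~\ref{cor:two}, Lemma~\ref{lm:twin} and Property~\ref{p:jensen},
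\begin{equation}\label{eq:stage}
H_t(X^*_t)\le 2c_t(S^g_t/2)+\kappa_t\lfloor M_t^2/4\rfloor
\le H_t(X^g_t)+\kappa_t\lfloor M_t^2/4\rfloor .
\end{equation}
The last term vanishes for $t\ge\tau$, and the two costs agree at $t=0$. Sum over $t$ and take expectations.

(ii) Here $M=1$. Apply \eqref{eq:seven}, and then Property~\ref{p:jensen} to the vector $X^g_t+7$.
\end{proof}

\section{Infinite horizon}\label{sec:infinite}

In this section $y=0$, so $g^*$ uses no prior information at all.

\begin{assumption}\label{as:cost}
At least one of the following holds.
\begin{itemize}
\item[(a)] There is $K$ such that $1+c(2x)\le K(1+c(x))$ for all $x\ge0$.
\item[(b)] Service is of type (S1), the vectors $(A^1_t,\dots,A^N_t)$ are i.i.d.\ over $t$, and $X_0$ is bounded.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:load}
Service is of type (S1), and $\limsup_T\frac1T\sum_{t<T}A^\Sigma_t<\sum_i\mu_i$ a.s.
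\end{assumption}

Alternative (a) restricts only the cost, and alternative (b) places no restriction on the cost.

\subsection{Analysis}

\begin{theorem}\label{thm:inf}
Let Assumption~\ref{as:cost} hold.
\begin{itemize}
\item[(i)] With two identical servers, $J^{g^*}=J_d=J_c$.
\item[(ii)] For any $N$ and any service rates, under Assumption~\ref{as:load}, $J^{g^*}\le\inf_{g\in\mathcal G_c}J^{g,+7}$.
\end{itemize}
\end{theorem}

The proof has three steps. We first compare $g^*$ with a given policy after a random time. We then show that the earlier slots are negligible, and finally we average over time. Fix $g\in\mathcal G_c$. Let $k=0$ in case (i) and $k=7$ in case (ii).

\subsubsection*{Step 1}
There are a coupling of $g^*$ and $g$ and an a.s.\ finite random time $T_0$ such that
\begin{align}
H(X^*_t)&\le H(X^g_t+k) &&\text{for } t\ge T_0,\label{eq:after}\\
X^{i,*}_t&\le S^g_t/N+2M+6 &&\text{for all } i,t.\label{eq:always}
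\end{align}
In case (i), use the coupling of Lemma~\ref{lm:twin} and $T_0=\tau$. Then \eqref{eq:after} follows from \eqref{eq:stage}, and \eqref{eq:always} follows from $X^{i,*}_t\le(S^*_t+M)/2$. In case (ii), Assumption~\ref{as:load} and the strong law give $\sum_{t<T}(D^\Sigma_t-A^\Sigma_t)\to\infty$ a.s. Both statements then follow from Lemma~\ref{lm:many} and Properties \ref{p:jensen} and \ref{p:L}.

\subsubsection*{Step 2}
\begin{lemma}\label{lm:transient}
Let Assumption~\ref{as:cost} hold, and let $J^g<\infty$. For every $\varepsilon>0$ there are finite numbers $\delta_t\to0$ such that
\[
\E\big[H(X^*_t)1_{\{t<T_0\}}\big]\le(1+\varepsilon)\,\E\big[H(X^g_t)1_{\{t<T_0\}}\big]+\delta_t .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:inf}.
\end{proof}

\subsubsection*{Step 3}
\begin{proof}[Proof of Theorem~\ref{thm:inf}]
We show that $J^{g^*}\le J^{g,+k}$. We may assume $J^{g,+k}<\infty$, so that $J^g<\infty$. By \eqref{eq:after} and Lemma~\ref{lm:transient},
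\[
\E H(X^*_t)\le(1+\varepsilon)\,\E H(X^g_t+k)+\delta_t .
\]
Average over $t<T$, let $T\to\infty$, and then let $\varepsilon\to0$. This proves (ii). In case (i) it gives $J^{g^*}\le J_c$, and $J_c\le J_d\le J^{g^*}$ because $g^*\in\mathcal G_d\subset\mathcal G_c$.
\end{proof}

\begin{corollary}\label{cor:power}
Let $c(x)=x^r$ on $\mathbb Z_+$ with $r\ge1$, and let Assumption~\ref{as:load} hold. Then
\[
(J^{g^*}/N)^{1/r}\le(J_c/N)^{1/r}+7 .
\]
\end{corollary}
\begin{proof}
Assumption~\ref{as:cost}(a) holds. Apply Theorem~\ref{thm:inf}(ii), and then Minkowski's inequality to the average over stations, slots and sample paths.
\end{proof}

Thus $J^{g^*}/J_c\to1$ along any sequence of such systems in which $J_c/N$ is finite and tends to infinity, however $N$ and the rates vary.

\subsection{Comparison to the performance under centralized information}

We now show that the restriction to two identical servers in Theorem~\ref{thm:inf}(i) is necessary.

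\begin{assumption}\label{as:bern}
Service is of type (S1) with all $\mu_i<1$. The $A^i_t$ are independent Bernoulli variables with parameters $\lambda_i\in(0,1)$, and $\sum_i\lambda_i<\sum_i\mu_i$. The system starts empty.
\end{assumption}

\begin{theorem}\label{thm:converse}
Let Assumption~\ref{as:bern} hold.
\begin{itemize}
\item[(i)] Suppose that $c(1)>c(0)$ and $J_c<\infty$. Then $J_d=J_c$ if and only if $N=2$ and $\mu_1=\mu_2$.
\item[(ii)] Suppose that $\lambda_i=\lambda$ and $\mu_i=\mu$ for all $i$, and that $c(x)=x$. With $p=\lambda(1-\mu)$,
\[
\frac{p^2\lambda}{\mu}\,N-\frac{p}{\mu-\lambda}\;\le\;J_d-J_c\;\le\;4N .
\]
\end{itemize}
\end{theorem}

We work on the space of Property~\ref{p:psi}. Let $Z_0=0$ and $Z_{t+1}=\Psi_t(Z_t)$. By monotonicity, $S^g_t\ge Z_t$ for every $g$. The next lemma says that a centralized controller attains this bound. The one after it says that decentralized controllers, who act simultaneously, cannot avoid sending customers to the wrong place.

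\begin{lemma}\label{lm:cen}
Under Assumption~\ref{as:bern}, some $g\in\mathcal G_c$ keeps $X^g_t$ balanced with $S^g_t=Z_t$ for all $t$. Consequently $J_c=\limsup_T\frac1T\sum_{t<T}N\,\E c(Z_t/N)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

\begin{lemma}\label{lm:collide}
Let Assumption~\ref{as:bern} hold.
\begin{itemize}
\item[(i)] If $N\ge3$ or $\mu_1>\mu_2$, there is $\delta>0$ such that for all $g\in\mathcal G_d$ and all $t$,
\[
\sum_{u=t}^{t+3}\Prb(S^g_u>Z_u)\ge\delta\,\Prb(Z_t=0).
\]
\item[(ii)] If $\lambda_i=\lambda$ and $\mu_i=\mu$ for all $i$, then $\E\sum_j(X^{j,g}_{t+1}-1)^+\ge p^2\,\E S^g_t$ for all $g\in\mathcal G_d$ and all $t$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
(i) Sufficiency follows from Theorem~\ref{thm:inf}(i). For necessity, note that $Z_t$ is an irreducible aperiodic Markov chain with bounded jumps. Its drift is $\sum_i\lambda_i-\sum_i\mu_i<0$ when $Z_t\ge N$. By Foster's criterion \cite{bremaud} it is positive recurrent, so $\Prb(Z_t=0)\to\pi_0>0$. The slope of $c$ is at least $\alpha=c(1)-c(0)$. Hence Property~\ref{p:jensen} gives
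\[
H(X^g_t)\ge Nc(Z_t/N)+\alpha\,(S^g_t-Z_t).
\]
If $N\ge3$ or $\mu_1>\mu_2$, Lemmas \ref{lm:cen} and \ref{lm:collide}(i) yield $J^g\ge J_c+\alpha\delta\pi_0/4$ for every $g\in\mathcal G_d$.

(ii) The upper bound follows from \eqref{eq:seven}. For the lower bound, let $b_t$ be the number of nonempty queues. Counting arrivals and departures gives, under any policy,
\begin{equation}\label{eq:flow}
\mu\sum_{t<T}\E b_t=N\lambda T-\E S_T .
\end{equation}
Let $g\in\mathcal G_d$ have $J^g<\infty$. Then $\liminf_T\E S_T/T=0$, so $\limsup_T\frac1T\sum_{t<T}\E b_t=N\lambda/\mu$. By Lemma~\ref{lm:collide}(ii) and $S_t\ge b_t$, we have $\E S_{t+1}\ge\E b_{t+1}+p^2\E b_t$. Therefore
\[
J_d\ge(1+p^2)N\lambda/\mu .
\]
For the policy of Lemma~\ref{lm:cen}, $Z_t=b_t+(Z_t-N)^+$. Since $\Psi_t(Z_t)\le\Psi_t(\max(Z_t,N))$,
\[
(Z_{t+1}-N)^+\le\Big((Z_t-N)^++\sum_i(A^i_t-\tilde D^i_t)\Big)^+ .
\]
So $(Z_t-N)^+$ is stochastically at most the supremum of a random walk with steps $\sum_i(A^i_t-\tilde D^i_t)$. Let $\gamma=p/(\mu(1-\lambda))<1$. Then $\E\gamma^{-(A^i_t-\tilde D^i_t)}=1$, and the martingale maximal inequality gives Kingman's bound \cite{kingman}
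\begin{equation}\label{eq:tail}
\Prb(Z_t\ge N+s)\le\gamma^s,\qquad s\ge1 .
\end{equation}
With \eqref{eq:flow} we obtain $J_c\le N\lambda/\mu+\gamma/(1-\gamma)=N\lambda/\mu+p/(\mu-\lambda)$. Subtracting the two bounds completes the proof.
\end{proof}

\section{Discussion and Conclusion}\label{sec:diss}

We return to the questions of Section~\ref{sec:intro}. Under Assumption~\ref{as:cost}, two identical servers need no prior: one public integer, updated from the routing decisions, is enough for optimal signaling. Symmetry of the arrivals plays no role, and under the doubling condition neither does lack of memory. Equality of the servers and the number of stations do matter, as Theorem~\ref{thm:converse} shows. Even so, under the hypotheses of Theorem~\ref{thm:inf}(ii), the loss is at most seven customers per queue.

Theorem~\ref{thm:inf}(i) also covers new costs in the original model of \cite{OT}. Take $c(x)=a^x$ with $\gamma^{-1}\le a<\gamma^{-2}$ and an empty initial state. Without routing, each queue has stationary probabilities proportional to $\gamma^x$ for $x\ge1$. The average cost is then infinite, and Assumption~3 of \cite{OT} fails. The optimal cost is finite by \eqref{eq:tail}, and $g^*$ attains it.

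\begin{remark}
For $N\ge3$, the policy $g^*$ relies on all routing decisions being public. Without this, round-robin forwarding of the kind used in rotor-router load balancing \cite{berenbrink} gives a weaker bound. Assume (S1) and $X_0=0$. Let $C_i$ keep $(X^i_t-1)^+$ customers and deal the others, of which there are at most two, to $Q_1,\dots,Q_N$ in cyclic order, resuming where it last stopped. If $n^j_t$ customers are dealt to $Q_j$ in slot $t$, then
\[
X^j_{t+1}=\max_{s\le t}\Big\{\sum_{u=s}^tn^j_u-(t-s)\Big\}.
\]
Over any interval, the numbers that one controller deals to two stations differ by at most one. Hence $\spr(X_t)\le N$. A queue can then be empty only when $S_t\le N^2$, and the argument for \eqref{eq:gap} below gives $S_t\le L_t+N^2$. So $X^i_t\le S^g_t/N+2N$ for every $g\in\mathcal G_c$, and Theorem~\ref{thm:finite}(ii) holds for this policy with $2N$ in place of $7$.
\end{remark}

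We have not identified an exactly optimal decentralized policy for $N\ge3$ or for unequal servers, and we do not claim that the constant $7$ is best possible. For a finite horizon with an unbalanced initial state and a nonlinear cost, Theorem~\ref{thm:finite}(i) gives only a bound on the loss.

\appendix

\section{Proofs of the Results in Section~\ref{sec:policy}}\label{app:policy}

\begin{proof}[Proof of Lemma~\ref{lm:level}]
(i) During leveling the maximum never increases and the minimum never decreases. Once a station has given, it stays within one unit of the current maximum. A receiver is at least two units below the maximum, so that station never receives later. Symmetrically, a station that has received never gives later.

It follows that for a giver $i$ and a receiver $j$ the difference $z^i-z^j$ never increases, and each use of $(i,j)$ lowers it by $2$. A use requires a difference of at least $2$, so two uses would require $\spr(z)\ge4$. A giver holds at least two units just before it gives, so it is left with at least one.

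(ii) If $F(z)$ is empty, any cycle will do. Otherwise let $\mathcal I$ and $\mathcal J$ be the sets of givers and receivers. If some station is in neither set, order the cycle as receivers, then givers, then the remaining stations. No giver is followed by a receiver.

Now suppose $|\mathcal I|+|\mathcal J|=N$. If some $(i,j)\in\mathcal I\times\mathcal J$ is not in $F(z)$, list the receivers starting with $j$, and then the givers ending with $i$. The only giver followed by a receiver is $i$, so this cycle works.

It remains to exclude $F(z)=\mathcal I\times\mathcal J$. In that case let $(i,j)$ be the last move. Before it, $i$ had given $|\mathcal J|-1$ units, $j$ had received $|\mathcal I|-1$ units, and their difference was at least $2$. So initially $z^i-z^j\ge N$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:inv}]
We show by induction that $R^i_t\ge0$ for all $i$, that $\spr(Y_t)\le\min(3,N-1)$, and that $Y^1_t=Y^2_t$ if $N=2$. This holds at $t=0$. Suppose it holds at $t$. Then $\spr(\ov Y_t)\le\spr(Y_t)$, so Lemma~\ref{lm:level} applies and \eqref{eq:policy} defines binary decisions.

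Since $B_t$ is balanced, \eqref{eq:Y} gives $\spr(Y_{t+1})\le3$. If $N=3$, then
\[
V^i_t+V^{\sigma_t^{-1}(i)}_t=\sum_jV^j_t-V^{\sigma_t(i)}_t ,
\]
so $\spr(Y_{t+1})\le2$. If $N=2$, then $B^1_t=B^2_t$ and both coordinates receive $V^1_t+V^2_t$, so $Y^1_{t+1}=Y^2_{t+1}$.

Let $\ov R^i_t=\ov X^i_t-\ov Y^i_t$. It is nonnegative because $\ov X^i_t\ge(X^i_t-1)^+\ge\ov Y^i_t$. After its outgoing transfers, $Q_i$ retains
\[
\min(\ov Y^i_t,B^i_t)+\ov R^i_t-V^i_t\ge0
\]
of its own customers. This number is at least $1$ if $i$ is a giver, by Lemma~\ref{lm:level}(i). It is also at least $1$ if $V^i_t=1$, since then $\ov R^i_t\ge2$. So the decisions are feasible under both (S1) and (S2).

By \eqref{eq:dyn} and \eqref{eq:policy},
\[
X^i_{t+1}=\ov X^i_t+(B^i_t-\ov Y^i_t)-V^i_t+V^{\sigma_t^{-1}(i)}_t .
\]
Subtracting \eqref{eq:Y} cancels every term that involves another station, and leaves
\[
R^i_{t+1}=\ov R^i_t-2V^i_t .
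\]
If $V^i_t=0$, then $R^i_{t+1}\in\{0,1\}$. If $V^i_t=1$, then $\ov X^i_t\ge2$, so $X^i_t>0$ and
\[
2\le\ov R^i_t\le(X^i_t-D^i_t+1)-(Y^i_t-1)=R^i_t-D^i_t+2 .
\]
This proves the first part of \eqref{eq:inv} and completes the induction. The second part follows from $B^i_{t-1}\le Y^i_t\le B^i_{t-1}+2$.

Finally, as long as $R^i_t\ge2$, server $i$ is busy, $R^i_t$ does not increase, and each service completion lowers it by at least one. Once $R^i_t\le1$, it stays so. Hence $R^i_t\le1$ from the time at which server $i$ would complete $M-1$ consecutive services begun at time $0$. That time is a.s.\ finite.
\end{proof}

\section{Proofs of the Results in Section~\ref{sec:finite}}\label{app:finite}

\begin{proof}[Proof of Lemma~\ref{lm:twin}]
Under (S1), use the space of Property~\ref{p:psi}. No decision precedes the departures of slot $0$, so $S^*_t=S^g_t$ for $t=0,1$. For $t\ge1$, Corollary~\ref{cor:two} and $\mu_1=\mu_2$ give $S^*_{t+1}=\Psi_t(S^*_t)$. The claim follows by induction, since $\Psi_t$ is nondecreasing.

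Under (S2), take i.i.d.\ service times $\zeta_1,\zeta_2,\dots$. Under each policy, give the $n$th service to begin the length $\zeta_n$, breaking ties by station index. A policy has no information about services that have not begun, so this produces the correct distribution. Let $\beta_n$ be the slot in which the $n$th service begins, with $\beta_n=\infty$ if it never does, and let $e_n=\beta_n+\zeta_n$. That service occupies the slots $\beta_n,\dots,e_n-1$. Let $a_n$ be the first $t$ with $S_0+\sum_{s<t}A^\Sigma_s\ge n$.

The number $n_0$ of services that begin in slot $0$ does not depend on the policy. For $n>n_0$, every policy satisfies
\begin{equation}\label{eq:start}
\beta_n\ge\max\{1,\ a_n,\ \text{second largest of }e_1,\dots,e_{n-1}\},
\end{equation}
where the last entry is $0$ if $n\le2$. Indeed, by slot $\beta_n$ at least $n$ customers have been present. All earlier services have begun by then, and at most one of them is still in progress.

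Under $g^*$, equality holds in \eqref{eq:start}. To see this, let $t$ be the right-hand side, and suppose $t<\beta_n$. At most $n-1$ services have begun by slot $t$, and $t\ge a_n$. So some customer present in slot $t$ is not in service. At most one of $e_1,\dots,e_{n-1}$ exceeds $t$, so at most one server is busy. Since $t\ge1$, this contradicts Corollary~\ref{cor:two}.

The right-hand side of \eqref{eq:start} is nondecreasing in $e_1,\dots,e_{n-1}$. By induction, $e^*_n\le e^g_n$ for all $n$. The lemma follows from $S_t=S_0+\sum_{s<t}A^\Sigma_s-\#\{n:e_n\le t\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:many}]
Let $\Delta_t=S^*_t-L_t$, so that $\Delta_0\le NM$. If no queue is empty at time $t$ under $g^*$, then $S^*_{t+1}=S^*_t-D^\Sigma_t+A^\Sigma_t$. In this case $\Delta_{t+1}=\Delta_t-(D^\Sigma_t-L_t)^+$.

If some queue is empty, then \eqref{eq:inv} shows that the balanced vector $B_{t-1}$ has a zero coordinate. All its coordinates are then at most $1$, so $S^*_t\le N(M_t+3)$. Since $S^*_{t+1}\le S^*_t+A^\Sigma_t$ and $L_{t+1}\ge A^\Sigma_t$, we get $\Delta_{t+1}\le S^*_t$. In both cases,
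\begin{equation}\label{eq:gap}
\Delta_{t+1}\le\max\big\{N(M_t+3),\ \Delta_t-(D^\Sigma_t-L_t)^+\big\}.
\end{equation}
Hence $\Delta_t\le N(M+3)$ for all $t$. Since $B_{t-1}$ is balanced and $|B_{t-1}|\le S^*_t$, we have $B^i_{t-1}\le S^*_t/N+1\le L_t/N+M+4$. Together with \eqref{eq:inv}, this gives \eqref{eq:crude}.

Next, \eqref{eq:seven} holds at every $t$ with $M_t=1$ and $\Delta_t\le4N$. The first inequality follows from Property~\ref{p:L}. For the second, use $X^*_t\le B_{t-1}+3$ and Property~\ref{p:jensen}:
\[
H_t(X^*_t)\le Nc_t\big(|B_{t-1}|/N+3\big)\le Nc_t(S^*_t/N+3)\le Nc_t(S^g_t/N+7).
\]
If $M=1$, these two conditions hold for all $t$. In general, \eqref{eq:gap} gives, for $t\ge\tau$,
\[
\Delta_t\le\max\Big\{4N,\ \Delta_\tau-\sum_{s=\tau}^{t-1}(D^\Sigma_s-L_s)^+\Big\}.
\]
On the paths in question,
\[
\sum_{s<t}(D^\Sigma_s-L_s)^+=L_t-L_0+\sum_{s<t}(D^\Sigma_s-A^\Sigma_s)\to\infty .
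\]
So $\Delta_t\le4N$ for all large $t$.
\end{proof}

\section{Proof of the Result Associated with Step 2 of the Proof of Theorem~\ref{thm:inf}}\label{app:inf}

\begin{proof}[Proof of Lemma~\ref{lm:transient}]
\emph{Alternative (a).} Let $\theta=2^{-m}$ with $m\ge1$, and let $u,v\ge0$. Write $u+v=(1-2\theta)u+\theta(2u)+\theta(v/\theta)$. Convexity and the doubling condition give
\[
c(u+v)\le c(u)+\theta K(1+c(u))+K^m(1+c(v)).
\]
Choose $m$ with $\theta K\le\varepsilon$. Then $c(u+v)\le(1+\varepsilon)c(u)+K_\varepsilon(1+c(v))$ for a constant $K_\varepsilon$. By \eqref{eq:always}, $2M+6\le8M$ and Property~\ref{p:jensen},
\[
H(X^*_t)\le(1+\varepsilon)H(X^g_t)+NK_\varepsilon\big(1+c(8M)\big).
\]
Since $J^g<\infty$, we have $\E H(X_0)<\infty$. Hence $\E c(M)<\infty$, and $\E c(8M)<\infty$ by the doubling condition. Take
\[
\delta_t=NK_\varepsilon\,\E\big[(1+c(8M))1_{\{t<T_0\}}\big].
\]
This is finite, and it tends to $0$ by dominated convergence.

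\emph{Alternative (b).} We may assume that $c$ is not constant, so $c(x)\to\infty$. The process $L_t$ is obtained by applying i.i.d.\ nondecreasing maps to the minimal state $0$. As in Loynes's construction \cite{loynes}, it therefore increases stochastically to a limit $L_\infty$, possibly infinite. By Properties \ref{p:jensen} and \ref{p:L} and monotone convergence,
\[
N\,\E c(L_\infty/N)\le J^g<\infty .
\]
We claim that $\E c(L_\infty/N+r)<\infty$ for every positive integer $r$. Let $q=\Prb(A^\Sigma_0>D^\Sigma_0)$. If $q=0$, then $L_t\le N$ for all $t$, and the claim is clear. If $q>0$, then with probability $q^{Nr}$, independently of $L_t$, we have $A^\Sigma_s>D^\Sigma_s$ in each of the next $Nr$ slots. On that event $L_{t+Nr}\ge L_t+Nr$. Hence
\[
q^{Nr}\,\E c(L_t/N+r)\le\E c(L_{t+Nr}/N)\le\E c(L_\infty/N),
\]
and the claim follows on letting $t\to\infty$.

Since $X_0$ is bounded, we can fix $r$ with $r\ge2M+6$ a.s. By \eqref{eq:crude}, every $H(X^*_t)$ is stochastically at most the integrable variable $Nc(L_\infty/N+r)$. This statement concerns only the distribution of $X^*_t$, so it holds in either coupling. The family $\{H(X^*_t)\}$ is thus uniformly integrable. As $\Prb(t<T_0)\to0$, we may take $\delta_t=\E[H(X^*_t)1_{\{t<T_0\}}]$.
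\end{proof}

\section{Proofs of the Results Associated with Theorem~\ref{thm:converse}}\label{app:converse}

\begin{proof}[Proof of Lemma~\ref{lm:cen}]
Call $x$ \emph{ideal} if it is balanced and its nonempty stations are $Q_1,\dots,Q_{\min(|x|,N)}$. The empty state is ideal. Suppose that $X_t$ is ideal. Then $\spr(\ov X_t)\le3$. Let $s=|\ov X_t|$.

If $s\ge N$, level $\ov X_t$, which is feasible by Lemma~\ref{lm:level}(i). If $s<N$, assign the customers one-to-one to $Q_1,\dots,Q_s$ and send each directly to its station. Each station receives at most one customer, so no link is used twice. In both cases $X_{t+1}$ is ideal.

Equality holds in Property~\ref{p:psi} at ideal states, so $S_t=Z_t$ for all $t$. Property~\ref{p:jensen} and $S^g_t\ge Z_t$ show that this policy is optimal and give the formula for $J_c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:collide}]
Fix $g\in\mathcal G_d$ and condition on everything that precedes slot $t$. Let $W^i\in\mathbb Z_+^N$ record where the $\ov X^i_t$ customers of $Q_i$ are after routing. Then $X_{t+1}=\sum_iW^i$. Because $g$ is decentralized, $W^i$ is a function of $(A^i_t,D^i_t)$ alone, and these pairs are independent across stations.

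Let $\chi_i$ be the indicator of $(A^i_t,D^i_t)=(1,0)$, and let $w^i$ be the value of $W^i$ on that event. Write $w^i_j$ for its $j$th coordinate, and put $r_j=\sum_iw^i_j$. Since $|w^i|=X^i_t+1$,
\begin{equation}\label{eq:add}
X^j_{t+1}\ge\sum_iw^i_j\chi_i,\qquad \sum_jr_j=S_t+N .
\end{equation}

(i) Let $\eta=\prod_i\min\{\lambda_i(1-\mu_i),1-\lambda_i\}>0$. For a set $I$ of stations, let $E_I$ be the event that $\chi_i=1$ for $i\in I$ and $A^i_t=0$ for $i\notin I$. Its conditional probability is at least $\eta$.

Call a state $x$ \emph{wasteful} if it has $b<\min(|x|,N)$ nonempty queues, or if $N=2$, $\mu_1>\mu_2$ and $x=(0,1)$. Suppose that $X_t$ is wasteful. In the construction of Property~\ref{p:psi}, we have
\[
S_{t+1}>\Psi_t(S_t)\ge Z_{t+1}
\]
whenever $\tilde D^{b+1}_t=1$ in the first case, and whenever $\mu_2<\omega^1_t\le\mu_1$ in the second. So $S_{t+1}>Z_{t+1}$ with conditional probability at least $\nu$, where $\nu=\mu_N$ if $N\ge3$ and $\nu=\min(\mu_2,\mu_1-\mu_2)$ if $N=2$.

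\emph{Case $N=2$, $\mu_1>\mu_2$.} Let $S_t=0$, so that $w^1$ and $w^2$ are unit vectors. If they are equal, the event $E_{\{1,2\}}$ leads to $(2,0)$ or $(0,2)$. If they differ, then $w^i=(0,1)$ for some $i$, and $E_{\{i\}}$ leads to $(0,1)$. So $X_{t+1}$ is wasteful with probability at least $\eta$.

\emph{Case $N\ge3$.} Let $S_t=1$. By \eqref{eq:add}, some $r_j\ge2$. So there is a set $I$ of at most two stations with $\sum_{i\in I}w^i_j\ge2$. On $E_I$ we have $X^j_{t+1}\ge2$ and $S_{t+1}\le3\le N$, so $X_{t+1}$ is wasteful. Also, an empty system holds exactly one customer a slot later with probability at least $\eta$. Hence, from $S_t=0$, the state $X_{t+2}$ is wasteful with probability at least $\eta^2$.

Now suppose $Z_t=0$. Either $S_t>Z_t$ already, or $S_t=0$. In the latter case, with conditional probability at least $\eta^2\nu$, we have $S_u>Z_u$ for $u=t+2$ or $u=t+3$. This proves (i) with $\delta=\eta^2\nu$.

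(ii) The $\chi_i$ are independent with mean $p$. If $r_j\ge1$, choose $l$ with $w^l_j\ge1$. By \eqref{eq:add},
\[
(X^j_{t+1}-1)^+\ge\chi_l\Big(w^l_j-1+\sum_{i\ne l}w^i_j\chi_i\Big).
\]
The right-hand side has conditional mean at least $p^2(r_j-1)$. The same lower bound on the conditional mean of $(X^j_{t+1}-1)^+$ is trivial if $r_j=0$. Summing over $j$ and using $\sum_j(r_j-1)=S_t$ proves (ii).
\end{proof}

\begin{thebibliography}{99}
\bibitem{ahs} Aspnes J, Herlihy M, Shavit N (1994) Counting networks. Journal of the ACM 41(5):1020--1048
\bibitem{berenbrink} Berenbrink P, Klasing R, Kosowski A, Mallmann-Trenn F, Uzna\'nski P (2014) Improved analysis of deterministic load-balancing schemes. arXiv:1404.4344
\bibitem{bremaud} Br\'emaud P (1999) Markov Chains: Gibbs Fields, Monte Carlo Simulation, and Queues. Springer
\bibitem{evw} Ephremides A, Varaiya P, Walrand J (1980) A simple dynamic routing problem. IEEE Transactions on Automatic Control 25(4):690--693
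\bibitem{foss} Foss SG, Chernova NI (2001) On optimality of the FCFS discipline in multiserver queueing systems and networks. Siberian Mathematical Journal 42(2):372--385
\bibitem{kingman} Kingman JFC (1970) Inequalities in the theory of queues. Journal of the Royal Statistical Society B 32:102--110
\bibitem{loynes} Loynes RM (1962) The stability of a queue with non-independent inter-arrival and service times. Proceedings of the Cambridge Philosophical Society 58:497--520
\bibitem{mahajan} Mahajan A (2013) Optimal decentralized control of coupled subsystems with control sharing. IEEE Transactions on Automatic Control 58(9):2377--2382
\bibitem{mk} Mendelson G, Kuang X (2022) Load balancing using sparse communication. arXiv:2206.02410
\bibitem{nayyar} Nayyar A, Mahajan A, Teneketzis D (2013) Decentralized stochastic control with partial history sharing: a common information approach. IEEE Transactions on Automatic Control 58(7):1644--1658
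\bibitem{OT} Ouyang Y, Teneketzis D (2014) Signaling for decentralized routing in a queueing network. arXiv:1409.0887
\bibitem{pandelis} Pandelis DG, Teneketzis D (1996) A simple load balancing problem with decentralized information. Mathematical Methods of Operations Research 44(1):97--113
\bibitem{whitt} Whitt W (1986) Deciding which queue to join: some counterexamples. Operations Research 34(1):55--62
\bibitem{winston} Winston W (1977) Optimality of the shortest line discipline. Journal of Applied Probability 14:181--189
\bibitem{wolff} Wolff RW (1987) Upper bounds on work in system for multichannel queues. Journal of Applied Probability 24:547--551
\end{thebibliography}

\end{document}
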